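# Coded Federated Learning with Per-Device Coded Data: Near-Minimax Convergence under Heterogeneous Noise and Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic coded federated learning (SCFL), each of $N$ edge devices uploads $c$ noisy random combinations of its $d$-dimensional samples, and the server trains with their sum. We show that summing is costly and determine, up to a factor $\log N$, what the same uploads can achieve. Let device $i$ have noise variance $\sigma_i^2$, and let each of its samples reach the server in a round with probability $q_i$. For $c\gtrsim d\log^2N$, we give a scheme whose optimality gap after $K$ rounds is $O(\Lambda\|W^*\|_F^2/K^2)$ plus an exponentially small term, where
$$\Lambda\asymp\sqrt{d/c}\,\Big[\big(\textstyle\sum_i\sigma_i^4\big)^{1/2}+\log(2N)\max_i\sigma_i^2/q_i^2\Big].$$
Under strong convexity it converges linearly. We prove a lower bound that matches up to the logarithm, for all randomized gradient schemes in high dimension. We also prove that every such scheme based on the summed dataset pays $\sum_i\sigma_i^2/\min_iq_i^2$ in place of the bracket, which can be larger by a factor $N/\log N$. The main tool is a preconditioner that dominates all $N$ local Hessians while carrying roughly the noise of one device.

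## I. Introduction

Edge devices hold much of the data needed to train modern models, and these data are often too sensitive to collect. In federated learning (FL), the devices therefore send only model updates to a server. Training proceeds in rounds with deadlines, and devices with weak processors or poor channels miss many of them. When the local datasets differ, these stragglers cannot be ignored.

Coded federated learning (CFL) gives the server a noisy random projection of each local dataset before training. More noise means better privacy but a less useful substitute for the missing updates. This paper determines how the noise levels and the straggling of individual devices jointly limit the speed of learning.

### A. Related Works

CFL for linear regression was introduced in [2], [3]. Sun, Shao, Mao, Li and Zhang [1] proposed SCFL, which adds Gaussian noise to the coded features and averages the coded gradient with the received ones. Their main result, [1, Theorem 1], states a convergence bound from which they derive the rate $O(1/(\tau K))$ for $\tau$ local steps. It assumes bounded iterates and residuals, and its constant grows quadratically with the number of samples. Adaptive CFL (ACFL) [4] optimizes the aggregation weights and states an $O(1/K)$ rate. Both proofs treat the coded gradient as unbiased given the current model, although that model depends on the coded data (see Remark 2). The schemes in [5] recover exact gradients, but they share encoded data among the devices.

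Combining a sketched Hessian with true gradients is the idea of the iterative Hessian sketch [6]. Lev et al. [7] developed a private version for one data holder, with a fresh noisy sketch in each iteration. Distributed methods based on Hessian similarity [8]–[10] use approximate curvature in a related way. With similarity $\delta$, strong convexity $\alpha$ of the summed loss, and a participating fraction $q$, the round bounds of [9], [10] contain the term $(\sqrt N\delta/(q^2\alpha))^{1/2}$. There the factors $\sqrt N$ and $q^{-2}$ multiply, whereas in our bound they add.

Our training recursion is a SAGA-type method [11] with Nesterov momentum, in the spirit of [12]–[14]. We claim no novelty for accelerated variance reduction itself. The preconditioner is inspired by the reweighting used to compute John ellipsoids [15]. Lower bounds for randomized matrix–vector algorithms appear in [16]–[18], and we borrow the use of Gaussian matrices and Gaussian conditioning from [16]. Those bounds do not give the algorithm a noisy copy of the matrix, which a CFL server has.

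**Table I.** Optimality gaps for $\sigma_i=\sigma$, $q_i=q$ and $\|W^*\|_F\le1$, with $\delta=\sigma^2\sqrt{d/c}$. An exponentially small term is omitted in the fourth row.

| Scheme | Coded data used | Gap after $K$ rounds |
|---|---|---|
| SCFL [1] | sum | stated $O(1/(\tau K))$, strongly convex |
| ACFL [4] | sum | stated $O(1/K)$, strongly convex |
| Any gradient scheme (Corollary 1) | sum | $\Omega(\delta Nq^{-2}/K^2)$ |
| **Proposed (Theorem 1)** | per device | $O(\delta(\sqrt N+q^{-2}\log 2N)/K^2)$ |
| Any gradient scheme (Corollary 1) | per device | $\Omega(\delta(\sqrt N+q^{-2})/K^2)$ |

### B. Contributions

- We compute from the coded features an *envelope* of the local Hessians. It dominates each of them, and it is dominated by a constant multiple of their sum up to an error only $O(\log N)$ times that of a single device.
- We obtain a scheme that converges to the exact optimum, with the encoding of [1] and updates of the same size. It needs no bound on gradients, iterates or data heterogeneity, and its rates do not involve the largest Hessian eigenvalue.
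- We prove that these rates are optimal up to $\log N$ for every profile $(\sigma_i,q_i)_{i\le N}$. No gradient scheme using only the summed dataset can attain them in general.

### C. Organization

Section II sets up the model and Section III presents the scheme. Section IV contains the upper bound, the lower bound and the resulting privacy tradeoff. Section V concludes. The longer proofs are in the appendices.

### D. Notations

We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ the trace inner product, and $\|W\|_P^2=\langle W,PW\rangle$. The relation $\preceq$ is the semidefinite order. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letter $C$ denotes universal constants that may change between occurrences, and $\lesssim$ hides such a constant.

## II. Federated Learning for Linear Regression

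### A. System Model

Device $i\in[N]$ holds $X_i\in\mathbb R^{l_i\times d}$ and $Y_i\in\mathbb R^{l_i\times o}$. Let $X,Y$ be the stacked matrices, $H_i=X_i^{\mathsf T}X_i$ and $H=\sum_iH_i$. The server seeks a minimizer $W^*\in\mathbb R^{d\times o}$ of
$$f(W)=\tfrac12\|XW-Y\|_F^2 .$$
As in [1], the coded dataset of device $i$ is
$$\tilde X_i=G_iX_i+\sigma_iG_i',\qquad \tilde Y_i=G_iY_i,\tag{1}$$
where $\sigma_i>0$, and $G_i,G_i'$ are independent standard Gaussian matrices with $c$ rows, unknown to the server.

### B. Straggler Model

The rows of each device are divided into fixed batches, which may be single rows. The diagonal $0/1$ matrix $S_{k,i}$ marks the batches that device $i$ processes and delivers in round $k$. It is zero if the upload fails.

**Assumption 1.** The matrices $S_{k,i}$ are independent over $(k,i)$ and independent of the data and the coding. Moreover $\mathbb E S_{k,i}=q_iI$ for known $q_i\in(0,1]$.

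Put $q=\min_iq_i$. With full gradients, $q_i$ is the arrival probability $p_i$ of [1]. With the budget of $\tau b\le l_i$ samples per round used in [1], $q_i=p_i\tau b/l_i$.

For an output $W_K$ after $K$ rounds, define
$$\mathrm{Gap}(K)=\mathbb E\big[f(W_K)-f(W^*)\mid\text{coded data}\big].$$

## III. Coded Federated Learning with Per-Device Coded Data

Fix a failure probability $\beta\in(0,1/2)$ and set
$$J=\lceil\log_2N\rceil+1,\quad D=d+\log\frac N\beta,\quad \Lambda=\sqrt{\frac Dc}\Big[\Big(\sum_i\sigma_i^4\Big)^{1/2}+J\max_i\frac{\sigma_i^2}{q_i^2}\Big].\tag{2}$$

### A. Coded Data Preparation

Each device uploads $\tilde X_i$ once. The coded labels are not needed. From each $\tilde X_i$ the server takes disjoint groups $\tilde X_{i,0},\dots,\tilde X_{i,J}$ of $n=\lfloor c/(J+1)\rfloor$ rows and forms
$$\hat H=\sum_i\Big(\frac1c\tilde X_i^{\mathsf T}\tilde X_i-\sigma_i^2I\Big),\qquad \hat A_{i,t}=\frac1{q_i^2}\Big(\frac1n\tilde X_{i,t}^{\mathsf T}\tilde X_{i,t}-\sigma_i^2I\Big).$$
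The $\hat A_{i,t}$ are independent unbiased estimates of $A_i:=H_i/q_i^2$.

### B. Preconditioner Computation at the Server

To tolerate stragglers, the preconditioner must dominate every $A_i$. Adding up their estimates would accumulate the noise of all devices, each amplified by $q_i^{-2}$. The server instead starts with a small weight, discards the directions that are already covered, and doubles the weight on the rest.

Let $\eta=1/(4\sqrt J)$, $\rho=C_1\sqrt{D/n}$ and $\theta=(\rho/\eta)\max_i\sigma_i^2/q_i^2$, where $C_1$ is the universal constant fixed in Appendix A. Put $B_i=\hat A_{i,0}+\theta I$ and $V_{i,1}=B_i^{-1/2}$. For $t=1,\dots,J$, with $w_t=2^{t-J}$:

1. Compute $F_{i,t}=\hat A_{i,t}V_{i,t}$ and $Q_t=\frac\theta JI+w_t\sum_iF_{i,t}F_{i,t}^{\mathsf T}$.
2. Split an orthonormal eigenbasis of $F_{i,t}^{\mathsf T}Q_t^{-1}F_{i,t}$ into the columns $O^+_{i,t}$ with eigenvalue above $1$ and the remaining columns $O^-_{i,t}$.
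3. Set $V_{i,t+1}=V_{i,t}O^+_{i,t}$. A matrix with no columns contributes zero.

The envelope and the preconditioner are
$$Q=\sum_{t=1}^JQ_t,\qquad P=2\hat H+12Q+65\Lambda I.\tag{3}$$
The scheme aborts if some $B_i$ or $P$ is not positive definite. This is included in the failure probability $\beta$.

### C. Gradient Computation at the Edge Devices

Device $i$ stores the last delivered residual of each sample in $R_{k,i}$, with $R_{0,i}=0$. Let $U_k$ be the broadcast model and $T_{k,i}=X_iU_k-Y_i-R_{k,i}$. The received update and the new memory are
$$g_{k,i}=X_i^{\mathsf T}S_{k,i}T_{k,i},\qquad R_{k+1,i}=R_{k,i}+S_{k,i}T_{k,i}.\tag{4}$$
Only the sampled rows are touched. A one-bit acknowledgment tells the device whether its upload arrived.

### D. Gradient Aggregation Scheme

Starting from $W_0=Z_0=M_0=0$, and with parameters $\gamma_k,\mu_k$ given in Theorem 1, the server computes
$$\begin{aligned}
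U_k&=\frac{W_k+\gamma_kZ_k}{1+\gamma_k},& g_k&=M_k+\sum_i\frac2{q_i}g_{k,i}+\mu_kU_k,\\
W_{k+1}&=U_k-\tfrac1{16}P^{-1}g_k,& Z_{k+1}&=W_k+\frac{W_{k+1}-W_k}{\gamma_k},
\end{aligned}\tag{5}$$
and $M_{k+1}=M_k+\sum_ig_{k,i}$.

**Communication overhead.** Each device sends $cd$ numbers before training and at most $do$ numbers per round, as in SCFL.

## IV. Theoretical Analysis

### A. Convergence Analysis

**Assumption 2.** $c\ge C_0J^2D$ for a sufficiently large universal constant $C_0$.

Assumptions 1 and 2 are in force in this subsection. The first two lemmas describe the preconditioner.

**Lemma 1 (Envelope).** With probability at least $1-2\beta/3$, all $B_i$ are positive definite and
$$A_i\preceq12Q\ \ \text{for all } i,\qquad Q\preceq C\Big(\sum_iA_i+\Lambda I\Big).$$

*Proof.* See Appendix A. ∎

**Lemma 2.** With probability at least $1-\beta/3$, we have $\pm(\hat H-H)\preceq\frac12(H+64\Lambda I)$.

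*Proof.* See Appendix B. ∎

On the intersection of these events, for a universal constant $a\in(0,1/16]$,
$$H+\Lambda I\preceq P,\qquad H_i\preceq q_i^2P,\qquad P\preceq\frac{q^{-2}H+\Lambda I}{64a^2}.\tag{6}$$

Let $R_k$ stack the $R_{k,i}$, and define
$$\begin{aligned}\Psi_k(W)&=f(W)+\tfrac{\mu_k}2\|W\|_F^2+\tfrac12\|XW-Y-R_k\|_F^2,\\ \Phi_k&=\Psi_k(W_k)-f(W^*)+8\gamma_k^2\|Z_k-W^*\|_P^2.\end{aligned}$$

**Lemma 3.** Suppose (6) holds. Let $\gamma_k\in(0,q/16]$ and $\mu_k\in[0,\Lambda]$ be nonincreasing, with $32\gamma_k^2P\preceq H+\mu_kI$. Then, given the coded data and all earlier rounds,
$$\mathbb E\,\Phi_{k+1}\le(1-\gamma_k)\Phi_k+\tfrac12\gamma_k\mu_k\|W^*\|_F^2 .$$

*Proof.* See Appendix C. ∎

**Theorem 1.** For every dataset, with probability at least $1-\beta$ over the coding, the following hold for all $K\ge1$.

(i) If $H\succeq\alpha I$ with $\alpha>0$, choose $\gamma_k=a(q^{-2}+\Lambda/\alpha)^{-1/2}$ and $\mu_k=0$. Then
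$$\mathrm{Gap}(K)\le\frac52f(0)\exp\Big(-\frac{aK}{\sqrt{q^{-2}+\Lambda/\alpha}}\Big).$$

(ii) If $\|W^*\|_F\le\phi$, choose $\gamma_k^{-1}=(aq)^{-1}+\frac14\max\{0,k-\lfloor K/2\rfloor\}$ and $\mu_k=\Lambda\gamma_k^2/(2a^2)$. Then
$$\mathrm{Gap}(K)\le\frac52f(0)e^{-aqK/2}+\frac{32\Lambda\phi^2}{a^2K^2}.$$

*Proof.* Condition on coded data satisfying (6). Both schedules meet the conditions of Lemma 3, by the last inequality in (6). We have $f(W_k)-f(W^*)\le\Phi_k$. Since $\|XW^*\|_F^2\le\|Y\|_F^2=2f(0)$,
$$\Phi_0\le2f(0)+\tfrac14\|W^*\|^2_{H+\mu_0I}\le\tfrac52f(0)+\mu_0\|W^*\|_F^2 .$$
Iterating Lemma 3 gives (i).

For (ii), note that $\mu_{k+1}/\mu_k\ge(1+\gamma_k/4)^{-2}\ge1-\gamma_k/2$. Lemma 3 and induction then give
$$\mathbb E\,\Phi_k\le\tfrac52f(0)\prod_{j<k}(1-\gamma_j)+\mu_k\phi^2 .$$
At least $K/2$ of the indices $j<K$ have $\gamma_j=aq$, and $\gamma_K\le8/K$. This proves (ii). ∎

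**Remark 1 (Fewer coded samples).** Lemma 2 needs only $c\ge4096D$, and it holds with $\Lambda$ replaced by $\Lambda_1=\sqrt{D/c}\,(\sum_i\sigma_i^4)^{1/2}$. The matrix $P=(2\hat H+65\Lambda_1I)/q^2$ then satisfies (6) with $\Lambda_1/q^2$ in place of $\Lambda$. Theorem 1 holds for this simpler scheme with that substitution. The envelope is what removes the product of $\Lambda_1$ and $q^{-2}$.

**Remark 2 (Comparison with SCFL).** A change of algorithm is necessary even for convergence. Take $N=d=o=\tau=1$, $X=Y=1$, full batches and no stragglers. SCFL is then gradient descent on a fixed random quadratic. Its derivative at $W^*=1$ is $\frac12[\tilde X^{\mathsf T}(\tilde X-\tilde Y)/c-\sigma_1^2]$, which is almost surely nonzero. With positive probability its curvature lies in $(0,1]$, and the iterates then converge to a point other than $W^*$. The vanishing bound of [1, Theorem 1] thus does not hold as stated, and we do not use it.

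### B. Optimality Analysis

**Definition 1.** In a *gradient scheme*, the server receives all $N$ coded datasets (1), including the labels. In each round it chooses at most $m$ query models per device and receives the gradient of every delivered batch at each of them. The queries and the output are arbitrary randomized measurable functions of what the server has seen.

The proposed scheme is a gradient scheme with $m=1$, because (4) is a sum of differences of delivered batch gradients. We take $o=1$ below. Larger $o$ follows by adding zero label columns and replacing $m$ by $om$.

The lower bound rests on a problem in which one of two random summands of a matrix is known in full. A GOE matrix is $(\Gamma+\Gamma^{\mathsf T})/\sqrt{2d}$, where $\Gamma$ is $d\times d$ standard Gaussian.

**Lemma 4.** Fix $r\in(0,1)$ and integers $T,m'$. Let $\Omega_1,\Omega_2$ be independent GOE matrices, let $b$ be a fixed unit vector, and put
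$$\Omega=\frac{\Omega_1+\Omega_2}{\sqrt2},\qquad A=\Big(r+\frac1r\Big)I-\Omega,\qquad x=A^{-1}b.$$
A randomized procedure knows $\Omega_1$. In each of $T$ stages it chooses at most $m'$ vectors and receives their products with $\Omega_2$. It then outputs $\hat x$. As $d\to\infty$, in probability and uniformly over procedures,
$$\langle b,x\rangle\to r,\qquad\|x\|^2\to\frac{r^2}{1-r^2},\qquad\|\hat x-x\|^2\ge\big(r^{4(T+1)}-o(1)\big)\|x\|^2 .$$

*Proof.* See Appendix D. ∎

For a nonempty set $\mathcal I\subseteq[N]$, put
$$h_{\mathcal I}=\frac15\sqrt{\frac dc}\Big(\sum_{i\in\mathcal I}\sigma_i^4\Big)^{1/2},\qquad\pi_{\mathcal I}=1-\prod_{i\in\mathcal I}(1-q_i).$$

**Theorem 2.** Let Assumption 1 hold, let $c\ge d\ge3$, and let every device have a batch with more than $d$ rows. Fix a gradient scheme and $\alpha,\phi>0$. In each case below there is a dataset with $H\succeq\alpha I$ and $\|W^*\|\le\phi$ on which the bound holds with probability at least $1/2$ over the coding.

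(i) If $\lambda:=\sqrt{\alpha/h_{\mathcal I}}\le1/2$ and $d\ge d_0(N,K,m,\lambda)$, then
$$\mathrm{Gap}(K)\ge\frac{\alpha\phi^2}{16}\exp\big(-16\lambda(\pi_{\mathcal I}K+1)\big).$$
In this dataset, $f(0)\le4\lambda h_{\mathcal I}\phi^2$, and the devices outside $\mathcal I$ hold only zeros.

(ii) With $f(0)=\alpha\phi^2/2$,
$$\mathrm{Gap}(K)\ge\frac d{160c}(1-q)^Kf(0).$$

*Proof.* See Appendix E. ∎

Let $\Lambda_0=\sqrt{d/c}\,[(\sum_i\sigma_i^4)^{1/2}+\max_i\sigma_i^2/q_i^2]$. When $d\ge\log(N/\beta)$, we have $\Lambda_0\le\Lambda\le\sqrt2J\Lambda_0$.

**Corollary 1.** In the setting of Theorem 2, let $K\ge1/q$ and let $d$ be sufficiently large. Every gradient scheme has a dataset with $\|W^*\|\le\phi$ on which, with probability at least $1/2$,
$$\mathrm{Gap}(K)\gtrsim\frac{\Lambda_0\phi^2}{K^2}.\tag{7}$$
If the scheme uses the coded data only through $(\sum_i\tilde X_i,\sum_i\tilde Y_i)$, the same statement holds with
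$$\mathrm{Gap}(K)\gtrsim\sqrt{\frac dc}\,\frac{\phi^2\sum_i\sigma_i^2}{q^2K^2}.\tag{8}$$

*Proof.* Choose $\alpha$ so that $\lambda=1/(2\pi_{\mathcal I}K+2)$. Theorem 2(i) gives $\mathrm{Gap}(K)\gtrsim h_{\mathcal I}\phi^2/(\pi_{\mathcal I}K)^2$. Taking the best of $\mathcal I=[N]$ and the singletons proves (7).

For (8), let $\mathcal I$ consist of a device with $q_i=q$. When the others hold zeros, the summed dataset is distributed as this device's coded dataset with noise variance $\sum_j\sigma_j^2$. Apply the same bound with that variance. ∎

**Remark 3 (Tightness).** The datasets in (7) have $f(0)\le\Lambda_0\phi^2$. Consider the class $\|W^*\|\le\phi$, $f(0)\le F$, for any $F\ge\Lambda_0\phi^2$. Under the hypotheses of both theorems, Theorem 1(ii) is minimax on this class within a factor $O(J)$ once $K\gtrsim q^{-1}\log(FK^2/(\Lambda_0\phi^2))$.

Under strong convexity, Theorem 1(i) reaches $\mathrm{Gap}(K)\le\varepsilon f(0)$ in $O((q^{-1}+\sqrt{\Lambda/\alpha})\log(1/\varepsilon))$ rounds. Conversely, fix $c/d$, let $q\le1/2$, take $\varepsilon$ small, and then take $d$ large. Theorem 2 requires
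$$\Omega\big((q^{-1}+\sqrt{\Lambda_0/\alpha})\log(1/\varepsilon)\big)$$
rounds. Indeed, part (ii) gives the term $q^{-1}$ and part (i) gives $\sqrt{h_{\mathcal I}/\alpha}/\pi_{\mathcal I}$. If $\lambda>1/2$, the latter is below $2/q$ anyway. The number of rounds is therefore optimal within $O(\sqrt J)$.

### C. Privacy-Performance Tradeoff Analysis

The scheme uploads the same coded features as SCFL, so any privacy guarantee for them carries over. In particular, the mutual information privacy budget assigned by [1, Theorem 2] is at most $\epsilon_i$ when $\sigma_i^2=c/(4^{\epsilon_i}-1)$.

**Remark 4 (Admissible noise levels).** In the regime of Remark 3, a worst-case gap of order $B\phi^2/K^2$ requires
$$\Big(\sum_i\sigma_i^4\Big)^{1/2}\lesssim B\sqrt{c/d}\qquad\text{and}\qquad\sigma_i^2\lesssim q_i^2B\sqrt{c/d}\ \text{ for all }i.$$
These conditions are also sufficient if the second bound is divided by $J$. Thus the slowness of a device restricts only its own noise. With the summed dataset, (8) shows that the slowest device restricts everyone's noise. The incentive mechanism of [1] models the cost of noise by a generic function, and $\Lambda_0$ identifies the worst-case cost up to $O(J)$.

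## V. Conclusions

We characterized, up to a factor $\log N$, the convergence that noisy coded data allow in federated linear regression. The collective noise and the noise of the most troublesome straggler enter additively. Attaining this requires the server to process the local coded datasets separately.

**Limitations and future works.** We do not know whether the factor $J$ in (2), or $J^2$ in Assumption 2, can be removed. The lower bound concerns the encoding (1), gradient replies, batches with more than $d$ rows, and an unquantified large dimension. It extends to $\tau$ successive local steps on the delivered batches only with $\tau K$ in place of $K$ in Theorem 2(i). As in [1], the privacy guarantee does not cover the updates sent during training. The constants are not optimized, and we report no experiments.

## Appendix A: Proof of Lemma 1

We use two standard facts.

- **(F1)** [19] For $n\ge d$, all singular values of an $n\times d$ standard Gaussian matrix are within $\sqrt d+s$ of $\sqrt n$, with probability at least $1-2e^{-s^2/2}$.
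- **(F2)** [20] There is a set of at most $9^d$ unit vectors such that every symmetric $M$ satisfies $\|M\|\le2\max_u|u^{\mathsf T}Mu|$, with the maximum over that set.

*Step 1: individual errors.* Put $\bar A_i=A_i+\theta I$ and $\Sigma_i=A_i+(\sigma_i^2/q_i^2)I$. The rows of $\tilde X_i/q_i$ are independent $\mathcal N(0,\Sigma_i)$ vectors. Hence
$$E_{i,t}:=\hat A_{i,t}-A_i=\Sigma_i^{1/2}\Theta_{i,t}\Sigma_i^{1/2},\qquad\Theta_{i,t}=\tfrac1n\Gamma_{i,t}^{\mathsf T}\Gamma_{i,t}-I,$$
with independent standard Gaussian $\Gamma_{i,t}$. By (F1) and a union bound, we can fix $C_1$ so that the event
$$\mathcal E=\{\|\Theta_{i,t}\|\le\rho\text{ for all }i,t\}$$
has probability at least $1-\beta/3$.

Assumption 2 gives $n\ge c/(4J)$ and $\rho\le\eta$. Therefore $\theta\le8C_1\Lambda$ and $\rho\Sigma_i\preceq\eta\bar A_i$. On $\mathcal E$ we get $\|\bar A_i^{-1/2}E_{i,t}\bar A_i^{-1/2}\|\le\eta\le1/4$, and so
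$$E_{i,t}\bar A_i^{-1}E_{i,t}\preceq\eta^2\bar A_i,\qquad\tfrac12\bar A_i^{-1}\preceq B_i^{-1}\preceq2\bar A_i^{-1}.\tag{9}$$

*Step 2: counting directions.* Let $r_{i,t}$ be the number of columns of $V_{i,t}$, and let $r_t=\sum_ir_{i,t}$. Then
$$r_{t+1}\le\sum_i\operatorname{tr}(F_{i,t}^{\mathsf T}Q_t^{-1}F_{i,t})\le d/w_t .$$
Also $r_1=Nd$ and $w_1\le1/N$. Thus
$$w_tr_t\le2d\qquad(1\le t\le J).\tag{10}$$
Since $w_J=1$, we have $F_{i,J}F_{i,J}^{\mathsf T}\preceq Q_J$, so no column survives stage $J$. With $L_{i,t}=V_{i,t}O^-_{i,t}$, it follows that
$$\sum_{t=1}^JL_{i,t}L_{i,t}^{\mathsf T}=B_i^{-1},\qquad V_{i,t}V_{i,t}^{\mathsf T}\preceq B_i^{-1},\qquad\hat A_{i,t}L_{i,t}L_{i,t}^{\mathsf T}\hat A_{i,t}\preceq Q_t.\tag{11}$$

*Step 3: domination.* We use $(M+M')(M+M')^{\mathsf T}\preceq2MM^{\mathsf T}+2M'M'^{\mathsf T}$. Write $A_i=\hat A_{i,t}-E_{i,t}$ in the $t$-th summand below. By (9) and (11),
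$$A_iB_i^{-1}A_i=\sum_tA_iL_{i,t}L_{i,t}^{\mathsf T}A_i\preceq2Q+4J\eta^2\bar A_i=2Q+\tfrac14\bar A_i .$$
On the other hand, $A_iB_i^{-1}A_i\succeq\frac12A_i\bar A_i^{-1}A_i\succeq\frac12\bar A_i-\theta I$. Since $Q\succeq\theta I$, we conclude that $\bar A_i\preceq12Q$.

*Step 4: accumulated noise.* Put $\bar A=\sum_iA_i+\theta I$ and $\Upsilon_t=\sum_iE_{i,t}V_{i,t}V_{i,t}^{\mathsf T}E_{i,t}$. We claim that on $\mathcal E$, outside an event of probability $\beta/(3J)$,
$$\Upsilon_t\preceq C\eta^2(1+r_t/D)\bar A.\tag{12}$$

Condition on groups $0,\dots,t-1$, with group $0$ satisfying the bounds in $\mathcal E$. This fixes the $V_{i,t}$ and leaves the $\Gamma_{i,t}$ independent standard Gaussian. Fix $u$ with $u^{\mathsf T}\bar Au=1$. Let $e_i$ be the unit vector along $\Sigma_i^{1/2}u$. Let $\Pi_i$ project onto the range of $\Sigma_i^{1/2}V_{i,t}$, which has dimension at most $r_{i,t}$. We have $\|\Sigma_i^{1/2}u\|^2\le\eta/\rho$ and $\|\Sigma_i^{1/2}V_{i,t}\|^2\le2\eta/\rho$. Therefore
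$$u^{\mathsf T}\Upsilon_tu\le\frac{2\eta^2}{C_1^2D}\sum_{i:\,r_{i,t}\ge1}n\|\Pi_i\Theta_{i,t}e_i\|^2 .$$

With $y_i=\Gamma_{i,t}e_i$, we can write
$$\Theta_{i,t}e_i=\Big(\frac{\|y_i\|^2}n-1\Big)e_i+\frac{\|y_i\|}nz_i,$$
where $z_i\sim\mathcal N(0,I-e_ie_i^{\mathsf T})$ is independent of $y_i$. On $\mathcal E$ we have $\|y_i\|\le2\sqrt n$, so
$$n\|\Pi_i\Theta_{i,t}e_i\|^2\le\xi_i:=18(\|y_i\|-\sqrt n)^2+8\|\Pi_iz_i\|^2 .$$
The $\xi_i$ are independent. The first summand has a uniformly exponential tail, by (F1) with one column. The second is stochastically dominated by $8\chi^2_{r_{i,t}}$. Hence $\mathbb Ee^{\xi_i/C}\le e^{r_{i,t}}$ whenever $r_{i,t}\ge1$.

By Markov's inequality, the sum of these $\xi_i$ is at most $C(r_t+s)$ with probability at least $1-e^{-s}$. Take $s=d\log9+\log(3J/\beta)\le CD$. A union bound and (F2), applied to $\bar A^{-1/2}\Upsilon_t\bar A^{-1/2}$, prove (12).

*Step 5: the upper bound.* By (9) and (11), $A_iV_{i,t}V_{i,t}^{\mathsf T}A_i\preceq2A_i$. Using $\sum_tw_t\le2$, (10) and (12),
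$$Q\preceq\theta I+\sum_tw_t\Big(4\sum_iA_i+2\Upsilon_t\Big)\preceq8\bar A+C\eta^2(2+2J)\bar A\preceq C\bar A .$$
Since $\theta\le8C_1\Lambda$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

We use [21, Lemma 1]. For weights $w_j\ge0$ and independent standard normal $z_j$,
$$\Pr\Big[\Big|\sum_jw_j(z_j^2-1)\Big|>2\|w\|\sqrt s+2\|w\|_\infty s\Big]\le2e^{-s}.$$

Fix $u$ with $u^{\mathsf T}(H+64\Lambda I)u=1$, and put $v_i=u^{\mathsf T}H_iu+\sigma_i^2\|u\|^2$. Then $u^{\mathsf T}(\hat H-H)u$ is such a sum, with each weight $v_i/c$ repeated $c$ times. Moreover,
$$\|v\|\le1+\frac{(\sum_i\sigma_i^4)^{1/2}}{64\Lambda}\le1+\frac1{64}\sqrt{\frac cD}.$$
Take $s=d\log9+\log(6/\beta)\le4D$. If $c\ge4096D$, the deviation is at most $8\|v\|\sqrt{D/c}\le1/4$, except with probability $9^{-d}\beta/3$. A union bound and (F2) finish the proof. ∎

## Appendix C: Proof of Lemma 3

We drop the index $k$. Let $T$ stack the $T_{k,i}$, and let $S$ be block diagonal with blocks $S_i=S_{k,i}$. Put
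$$\Delta=-\tfrac1{16}P^{-1}g,\qquad v=\mathbb E\|ST\|_F^2\ge q\|T\|_F^2 .$$

*The gradient estimate.* By induction, $M=X^{\mathsf T}R$. Thus
$$\bar g:=\mathbb Eg=X^{\mathsf T}R+2X^{\mathsf T}T+\mu U=\nabla\Psi(U).$$
By (6), $X_iP^{-1}X_i^{\mathsf T}\preceq q_i^2I$. Independence of the devices then gives
$$256\,\mathbb E\|\Delta\|_P^2\le\|\bar g\|_{P^{-1}}^2+\sum_i\frac4{q_i^2}\mathbb E\|X_i^{\mathsf T}S_iT_i\|_{P^{-1}}^2\le\|\bar g\|_{P^{-1}}^2+4v.\tag{13}$$

*The function value.* At $W_{k+1}=U+\Delta$, replacing $R$ by $R+ST$ changes $\Psi$ by
$$-\tfrac12\|ST\|_F^2-\langle ST,X\Delta\rangle\le-\tfrac14\|ST\|_F^2+\|\Delta\|_P^2 .$$
The Hessian of $\Psi$ is $2H+\mu I\preceq2P$, and $\mu_{k+1}\le\mu$. Hence
$$\mathbb E\Psi_{k+1}(W_{k+1})\le\Psi(U)-\tfrac1{16}\|\bar g\|_{P^{-1}}^2+2\mathbb E\|\Delta\|_P^2-\tfrac14v.\tag{14}$$

*The distance.* By (5), $Z_{k+1}=\bar Z+\Delta/\gamma$, where $\bar Z=(1-\gamma)Z+\gamma U$. So
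$$8\gamma^2\mathbb E\|Z_{k+1}-W^*\|_P^2=8\gamma^2\|\bar Z-W^*\|_P^2-\gamma\langle\bar g,\bar Z-W^*\rangle+8\mathbb E\|\Delta\|_P^2.\tag{15}$$
With $E=U-W^*$, we have $\gamma(\bar Z-W^*)=(1-\gamma)(U-W)+\gamma E$.

*Combination.* Add (14) and (15). Use (13), $\gamma_{k+1}\le\gamma$, and the convexity of $\|\cdot\|_P^2$ to obtain
$$\begin{aligned}\mathbb E\Phi_{k+1}+f(W^*)\le{}&(1-\gamma)\big[\Psi(U)+\langle\bar g,W-U\rangle+8\gamma^2\|Z-W^*\|_P^2\big]\\&+\gamma\big[\Psi(U)-\langle\bar g,E\rangle+8\gamma^2\|E\|_P^2\big]-\tfrac3{32}v .\end{aligned}$$
The first bracket is at most $\Phi_k+f(W^*)$, because $\Psi$ is convex. For the second,
$$\begin{aligned}\Psi(U)-\langle\bar g,E\rangle&=f(W^*)+\tfrac\mu2\|W^*\|_F^2+\tfrac12\|T-XE\|_F^2-\|XE\|_F^2-\tfrac\mu2\|E\|_F^2\\&\le f(W^*)+\tfrac\mu2\|W^*\|_F^2+\tfrac32\|T\|_F^2-\tfrac14\|E\|^2_{H+\mu I}.\end{aligned}$$
By hypothesis, $8\gamma^2\|E\|_P^2\le\frac14\|E\|^2_{H+\mu I}$ and $\frac32\gamma\|T\|_F^2\le\frac3{32}v$. The lemma follows. ∎

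## Appendix D: Proof of Lemma 4

All limits are in probability. We treat an arbitrary sequence of procedures indexed by $d$, which gives uniformity.

*Step 1: an almost orthonormal system.* For words $w$ over $\{1,2\}$, define $e_\emptyset=b$ and, for $j\in\{1,2\}$,
$$e_{jw}=\begin{cases}\Omega_je_w-e_{w'}&\text{if }w=jw',\\ \Omega_je_w&\text{otherwise.}\end{cases}$$
We use two results from [22, Chapters 2 and 5].

- The norm of a GOE matrix tends to $2$.
- (Voiculescu's theorem.) For every noncommutative polynomial $p$, we have $d^{-1}\operatorname{tr}p(\Omega_1,\Omega_2)\to\langle\emptyset,p(s_1,s_2)\emptyset\rangle$. Here the words form an orthonormal basis of a Hilbert space, and $s_j$ is the map $w\mapsto jw$ plus its adjoint.

By orthogonal invariance and the norm bound, $b^{\mathsf T}p(\Omega_1,\Omega_2)b$ has the same limit as the normalized trace. Running our recursion with $s_j$ in place of $\Omega_j$ produces exactly the basis vectors $w$. Therefore
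$$\langle e_w,e_{w'}\rangle\to\mathbb 1\{w=w'\}.\tag{16}$$

*Step 2: expansion of $x$.* The vectors $u_j=2^{-j/2}\sum_{|w|=j}e_w$ satisfy $\Omega u_j=u_{j+1}+u_{j-1}$, with $u_{-1}=0$. Hence
$$A\sum_{j=0}^nr^{j+1}u_j=b+r^{n+2}u_n-r^{n+1}u_{n+1}.$$
Since $r+1/r>2$, the norm $\|A^{-1}\|$ is bounded with probability tending to one. Letting $d\to\infty$ and then $n\to\infty$ gives
$$\langle e_w,x\rangle\to x_w:=r\,(r/\sqrt2)^{|w|},\qquad\|x\|^2\to\sum_wx_w^2=\frac{r^2}{1-r^2}.\tag{17}$$
This proves the first two assertions.

*Step 3: words that cannot be learned.* Let $\ell(w)$ be the number of letters $2$ in $w$. Fix $n$, and consider only words of length at most $n$. In stage $t$, let the procedure additionally query every $e_w$ with $\ell(w)=t-1$. By induction, these vectors are known by then, and their number does not depend on $d$.

Let $\mathcal F_t$ be the information after stage $t$, including $\Omega_1$ and the random seed. Let $\mathcal V_t$ be the span of the queries in stages $1,\dots,t$. Then $\mathcal V_0=\{0\}$, and for $t\ge1$ the space $\mathcal V_t$ is $\mathcal F_{t-1}$-measurable and has bounded dimension.

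**Claim.** If $\ell(w)>t$ and $v$ is $\mathcal F_t$-measurable with norm bounded in probability, then $\langle v,e_w\rangle\to0$.

We induct on $t$, and for fixed $t$ on $|w|$.

Suppose $w=1w'$. Then $\langle v,e_w\rangle$ equals $\langle\Omega_1v,e_{w'}\rangle$, minus $\langle v,e_{w''}\rangle$ if $w'=1w''$. These shorter words have the same value of $\ell$, and $\Omega_1v$ is $\mathcal F_t$-measurable. Both terms therefore vanish.

Suppose $w=2w'$, so that $\ell(w')\ge t$. After stage $t$, query $e_y$ for all proper suffixes $y$ of $w'$ with $\ell(y)\ge t$, in order of increasing length. Let $\mathcal F'$ be the enlarged information, and let $\Pi$ project onto the orthogonal complement of all queries so far. The vector $e_{w'}$ and the vectors of all its suffixes are $\mathcal F'$-measurable.

By the claim for $t-1$ (not needed if $t=0$), the new queries and $e_{w'}$ are asymptotically orthogonal to $\mathcal V_t$. Together with (16), this shows that the Gram matrix of these vectors and an orthonormal basis of $\mathcal V_t$ tends to the identity. Thus $z=\Pi e_{w'}$ satisfies $\|z\|\to1$.

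Given $\mathcal F'$, the matrix $\Omega_2-\Pi\Omega_2\Pi$ is known, and $\Pi\Omega_2\Pi$ is distributed as $\Pi\Omega'\Pi$ for a fresh GOE matrix $\Omega'$. This is the usual Gaussian conditioning [16]. It follows by rotating each new orthogonalized query to a coordinate vector, since one row of a GOE matrix is independent of the remaining block. Consequently $e_w=\bar e+\zeta$, where $\bar e$ is $\mathcal F'$-measurable and, given $\mathcal F'$,
$$\zeta\sim\mathcal N\big(0,(\|z\|^2\Pi+zz^{\mathsf T})/d\big).$$
So $\|\zeta\|\to1$, $\langle\bar e,\zeta\rangle=o(1)\|\bar e\|$ and $\langle v,\zeta\rangle\to0$. Since $\|e_w\|\to1$ by (16), we must have $\|\bar e\|\to0$. This proves the claim.

*Step 4: the error.* If $\|\hat x\|>3r/\sqrt{1-r^2}$, the asserted bound follows from the triangle inequality. Otherwise the claim, (16) and (17) give
$$\|\hat x-x\|^2\ge\sum_{|w|\le n,\ \ell(w)>T}x_w^2-o(1).$$
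Summing over the runs of the letter $1$,
$$\sum_{\ell(w)=j}x_w^2=\frac{r^2(r^2/2)^j}{(1-r^2/2)^{j+1}}.$$
This sequence is geometric in $j$, with ratio $r^2/(2-r^2)\ge r^4$. The words with $\ell(w)>T$ thus carry a fraction at least $r^{4(T+1)}$ of $\sum_wx_w^2$. Since $n$ is arbitrary, the lemma follows. ∎

## Appendix E: Proof of Theorem 2

### Part (i)

*Step 1: a random dataset.* Use the notation of Lemma 4 with $r=1-\lambda$. Write $h=h_{\mathcal I}$ and, for $i\in\mathcal I$, set
$$a_0=\frac15\sqrt{\frac dc},\qquad\nu_i=\frac{\sigma_i^2}{(\sum_{j\in\mathcal I}\sigma_j^4)^{1/2}},\qquad a_i=a_0\nu_i,\qquad\vartheta^2=\frac{\phi^2(1-r^2)}{2r^2}.$$
Then $\sum_i\nu_i^2=1$ and $\sum_i\sigma_i^2a_i=h$. Put
$$W^*=\vartheta x,\qquad H_i=\sigma_i^2\big(a_iA+\tfrac12a_i^2A^2\big).$$
Note that $r+1/r-2>\lambda^2$ and $\|W^*\|^2\to\phi^2/2$. So with probability tending to one,
$$A\succeq\lambda^2I,\qquad\|W^*\|\le\phi,\qquad\langle b,x\rangle\le1 .$$
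Call such a draw *valid*.

For a valid draw, place the features $H_i^{1/2}$ and the labels $H_i^{1/2}W^*$ in $d$ rows of the large batch of device $i\in\mathcal I$. One more row of that batch has zero features and a label chosen so that $\|Y_i\|^2=2\vartheta^2\sigma_i^2a_i$. This is possible because
$$\|H_i^{1/2}W^*\|^2=\vartheta^2\sigma_i^2a_i\big(\langle b,x\rangle+a_i/2\big).$$
All other rows in the system are zero. Then $W^*$ minimizes $f$, $H\succeq hA\succeq\alpha I$, and $f(0)=\vartheta^2h\le4\lambda h\phi^2$. Also,
$$X_i^{\mathsf T}Y_i=\vartheta\sigma_i^2a_i\big(b+\tfrac12a_iAb\big).\tag{18}$$

*Step 2: a representation of the coded data.* The rows of $(\tilde X_i,\tilde Y_i)$ are independent centered Gaussian vectors, with covariance blocks $H_i+\sigma_i^2I$, $X_i^{\mathsf T}Y_i$ and $\|Y_i\|^2$. Comparing covariances, this dataset has the same law as
$$\tilde X_i=\frac{\sigma_i}{\sqrt2}\big(\Gamma_i(I+a_iA)+\Gamma_i'\big),\quad\tilde Y_i=\frac{\vartheta\sigma_ia_i}{\sqrt2}(\Gamma_i+\Gamma_i')b+\vartheta\sigma_i\sqrt{2a_i-a_i^2}\,z_i,\tag{19}$$
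where $\Gamma_i,\Gamma_i'\in\mathbb R^{c\times d}$ and $z_i\in\mathbb R^c$ are independent standard Gaussian.

*Step 3: simulating (19) from $\Omega_1$ and $Ab$.* We have $\sqrt2\,\Omega_1=\Omega+(\Omega_1-\Omega_2)/\sqrt2$, and the last term is a GOE matrix independent of $\Omega$. Adding an independent antisymmetric matrix $(\Gamma-\Gamma^{\mathsf T})/\sqrt{2d}$ yields $\Omega+\Xi$, where $\Xi$ has independent $\mathcal N(0,2/d)$ entries and is independent of $\Omega$.

Draw fresh copies $\Xi_i'$ of $\Xi$, and set
$$\Xi_i=\nu_i\Xi+\Xi_i'-\nu_i\sum_{j\in\mathcal I}\nu_j\Xi_j'.$$
The $\Xi_i$ are independent copies of $\Xi$, and $\nu_i\Omega+\Xi_i$ is computable. Hence $I+a_iA-a_0\Xi_i$ is computable.

Now draw $\Gamma_i$. By (F1), all $\|\Gamma_i\|\le3\sqrt c$, except with probability $2Ne^{-d/2}$. On this event, $I-(2a_0^2/d)\Gamma_i\Gamma_i^{\mathsf T}\succeq0$. Draw $\Gamma_i''$ with independent centered Gaussian columns of this covariance. Given $\Omega$ and all $\Gamma_i$, the matrices
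$$\Gamma_i'=\Gamma_i''-a_0\Gamma_i\Xi_i$$
are independent standard Gaussian. Moreover,
$$\Gamma_i(I+a_iA)+\Gamma_i'=\Gamma_i(I+a_iA-a_0\Xi_i)+\Gamma_i''$$
is computable, which gives $\tilde X_i$. From this matrix and $Ab$ we recover $\Gamma_i'b$, and hence $\tilde Y_i$. The coded data outside $\mathcal I$ are pure noise. The joint law of $\Omega$ and all coded data is thus reproduced up to total variation $o(1)$.

*Step 4: simulating the training.* Fix the delivery pattern. Let $K'$ be the number of rounds in which the large batch of some device in $\mathcal I$ is delivered. All gradients in the other rounds are zero.

One initial stage provides $Ab$. By (18) and the form of $H_i$, each of the $K'$ rounds costs two stages of at most $Nm$ products with $\Omega_2$. Apply Lemma 4 with $T=2K'+1$ and $\hat x=W_K/\vartheta$, and use $r\ge e^{-2\lambda}$. With probability $1-o(1)$, uniformly over patterns, the draw is valid and
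$$f(W_K)-f(W^*)\ge\frac\alpha2\|W_K-W^*\|^2\ge\frac{\alpha\phi^2}8e^{-16\lambda(K'+1)}.\tag{20}$$

*Step 5: fixing the dataset.* By averaging, there is a valid dataset on which (20) fails with probability $o(1)$. By Markov's inequality, its failure probability given the coded data is $o(1)$ with probability at least $1/2$. The pattern is independent of the coded data, and $\mathbb EK'=\pi_{\mathcal I}K$. Jensen's inequality therefore gives
$$\mathrm{Gap}(K)\ge\frac{\alpha\phi^2}8\Big(e^{-16\lambda(\pi_{\mathcal I}K+1)}-o(1)\Big).$$
The exponential is at least $e^{-16\lambda(K+1)}$, so (i) follows for $d\ge d_0(N,K,m,\lambda)$.

### Part (ii)

We use a Fano argument, as [6] does for one-shot sketches. Let $\psi^2=d/(10c)$. By a volume comparison, the unit ball of $\mathbb R^d$ contains a set $\mathcal P$ of at least $2^d$ points with pairwise distances at least $1/2$.

For $v\in\mathcal P$, use $d+1$ rows of the large batch of a device with $q_i=q$. Their features are $\sqrt\alpha I_d$ followed by a zero row. Their labels are
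$$\sqrt\alpha\,\phi\,\big(\psi v,\ \sqrt{1-\psi^2\|v\|^2}\big).$$
All other rows are zero. Then $H=\alpha I$, $W^*=\phi\psi v$ and $f(0)=\alpha\phi^2/2$.

Let $v$ be uniform on $\mathcal P$, and reveal the first $d$ columns of $G_i$ to the server. Given these columns, each coded label has expected Kullback–Leibler divergence $-\frac12\log(1-\psi^2\|v\|^2)\le\psi^2$ from $\mathcal N(0,\alpha\phi^2)$. The mutual information between $v$ and the coded data is thus at most $c\psi^2=d/10$. By Fano's inequality, any rule identifies $v$ from the coded data with probability at most
$$\frac{d/10+\log2}{d\log2}\le\frac12 .$$

With probability $(1-q)^K$ the batch is never delivered, and the output then depends on $v$ only through the coded data. For any fixed output, the gaps for two distinct points of $\mathcal P$ add up to at least $\alpha\phi^2\psi^2/16$. So for each value of the coded data, at most one $v$ satisfies
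$$\mathrm{Gap}(K)<(1-q)^K\frac{\alpha\phi^2\psi^2}{32}=\frac d{160c}(1-q)^Kf(0).$$
Selecting that point is an identification rule. Hence for some $v$ this inequality fails with probability at least $1/2$, which proves (ii). ∎
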